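# Linearizing the Multi-item Newsvendor Problem: The Sign-rank of Distorted $L_p$-balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many features of a demand vector are needed so that, for every supply vector and cost target, a linear classifier can decide whether the multi-item newsvendor meets the target. This number is the sign-rank of the axis-aligned distorted $L_1$-balls of de Raaij and Unneberg [7]. For $k$ items with identical fixed costs and quantities in $\{0,\dots,D\}$, we show that it is $D^{2/3+o(1)}$ whenever $\omega(\ln^2 D)\le k\le D^{o(1)}$. For distorted $L_p$-balls with integer $p$, the exponent is $2p/(2p+1)$, unless $p$ is even and the costs are symmetric. Thus Euclidean balls need at most $k+2$ features, while their asymmetric versions need $D^{4/5+o(1)}$. We also determine the worst-case exponent for bounded item-dependent costs.

## 1 Introduction

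A newsvendor who stocks quantities $q=(q_1,\dots,q_k)$ of $k$ items and faces demands $d=(d_1,\dots,d_k)$ pays a penalty for every shortage and every surplus. For a fixed integer $p\ge1$, we consider the cost

$$f_q(d)=\sum_{i=1}^k b_i\big((d_i-q_i)^+\big)^p+h_i\big((q_i-d_i)^+\big)^p. \tag{1}$$

The usual newsvendor cost is the case $p=1$. Throughout, the lost-sales penalties $b_i$ and holding costs $h_i$ are positive integers, and $d,q\in\{0,\dots,D\}^k$. The demands for which $q$ meets a cost target $t$ form the set $\{d:f_q(d)\le t\}$. In the terminology of [7], this is an axis-aligned distorted $L_p$-ball with center $q$.

De Raaij and Unneberg conjecture that distorted $L_1$-balls have dual VC-dimension $k+1$, as Euclidean balls do. Euclidean balls are simple for a structural reason: the map $d\mapsto(1,d,\|d\|_2^2)$ turns all of them into halfspaces. Such a map bounds the VC-dimension and its dual, and it reduces learning from yes/no labels to linear programming. We ask whether distorted balls have a similar structure.

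*How many features does it take to turn all distorted balls into halfspaces?*

One indicator feature for each item and each demand level is enough, which gives about $kD$ features. One might hope for a number polynomial in $k$ and $\ln D$. We show that the answer lies strictly between these, and we find its exponent.

### 1.1 Related Literature

Xie et al. [19] brought VC-theory to inventory policies. De Raaij and Unneberg [7] bound the pseudo-dimension of (1), for $p=1$, by $O(k^2)$. Euclidean balls have VC-dimension $k+1$ [8], and Bhusal et al. [4] show that the VC-dimension of $L_1$-balls lies between $5\lfloor k/3\rfloor$ and $O(k\ln k)$. The lower bounds on the number of features that these results imply are at most nearly linear in $k$. We are not aware of any earlier lower bound that grows with $D$.

The smallest number of features is known as sign-rank or dimension complexity [2, 16]. The main tool for lower bounds is due to Forster [9] and was developed further by Razborov and Sherstov [17]. Recently, Bun and Juvekar [5] showed that small sign-rank is not preserved under intersection. Göös et al. [11] showed that Hamming balls of radius $t$ have sign-rank $2^{O(t)}$ in every dimension.

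The work closest to our lower bound is that of Chattopadhyay and Mande [6]. They exhibit a weighted threshold of equality tests on $n$ bits with sign-rank $2^{\Omega(n^{1/4})}$. In contrast, combinations of boundedly many equality tests have bounded sign-rank [12]. We also use thresholds of equalities, but we need the exact exponent in the size $M$ of the weights. The usual form of Forster's method bounds the sign-rank by the reciprocal of an average margin, which for our thresholds cannot exceed $M^{1+o(1)}$. We obtain the exponent $2$.

Several ingredients come from earlier work. Splitting a kernel into a piecewise polynomial and a randomly compressed remainder is familiar from the theory of Kolmogorov widths [15]. Localizing a kernel by vanishing moments is familiar from wavelets [3]. Weights that are equidistributed modulo $M$, together with a carry term, go back to the constructions of Goldmann et al. [10] and Sherstov [18].

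### 1.2 Results

In Section 2, we state the main results. For costs at most $L$ and $\omega(\ln^2D)\le k\le D^{o(1)}$, the worst-case sign-rank is $T^{1+o(1)}$, where

$$T=\min\Big\{D,\ (LD^p)^{2/(2p+1)}\Big\}. \tag{2}$$

We prove the upper bound in the same section.

In Section 3, we show that a few items can simulate an equality test on a large alphabet, with a weight of either sign, even though all costs are positive and convex. This reduces the lower bound to one for thresholds of equalities.

In Section 4, we prove our main analytic tool: a family of random variables whose moments vary smoothly must be small where it changes sign.

In Section 5, we apply this tool to thresholds of equalities, which completes the proof.

## 2 The sign-rank of distorted balls

**Definition 1** (Sign-rank). The sign-rank of a matrix $(S_{xy})$ with entries $\pm1$ is the least $R$ for which there are vectors $u_x,v_y\in\mathbb R^R$ with $S_{xy}\langle u_x,v_y\rangle>0$ for all $x,y$. The sign-rank of the cost (1) is that of the matrix with rows $d\in\{0,\dots,D\}^k$ and columns $(q,t)\in\{0,\dots,D\}^k\times\mathbb Z$, whose entry is $+1$ exactly when $f_q(d)\le t$.

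For example, if $p$ is even and $b_i=h_i$ for all $i$, then $f_q$ is a polynomial. The features $1$ and $d_i^j$, $1\le j\le p$, show that the sign-rank is at most $pk+1$. We call a pair $(b,h)$ *non-degenerate* if $p$ is odd or $b\ne h$.

**Theorem 2.** *If all $b_i,h_i\le L$, then the sign-rank of (1) is $O_p(k^3\,T\ln(2D))$.*

**Theorem 3.** *Fix $p$, a non-degenerate pair $(b,h)$, and $\eta>0$. There are constants $A,D_0$ such that the following holds for all integers $D\ge D_0$, $k\ge A\ln^2D$ and $L\ge1$. For some $\lambda_1,\dots,\lambda_k\in\{1,\dots,L\}$, the cost (1) with $(b_i,h_i)=(\lambda_ib,\lambda_ih)$ has sign-rank at least $T^{1-\eta}$. This holds already for the columns with one fixed target $t$.*

**Corollary 4.** *Let $D\to\infty$, with $k/\ln^2D\to\infty$ and $k=D^{o(1)}$.*

1. *If all items have the same fixed non-degenerate costs $(b,h)$, the sign-rank is $D^{2p/(2p+1)+o(1)}$. For the newsvendor cost, and for ordinary $L_1$-balls, this is $D^{2/3+o(1)}$.*
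2. *For any $L=L(D)\ge2$, the largest sign-rank over all costs in $\{1,\dots,L\}$ is $T^{1+o(1)}$.*

*Proof.* Note that $D^{2/3}\le T\le D$, so Theorem 2 gives both upper bounds. For the first lower bound, apply Theorem 3 with $L=1$. For the second, apply it with $(b,h)=(2,1)$ and with $\lfloor L/2\rfloor$ in place of $L$. $\square$

Some growth of $k$ is necessary. For $p=1$, $f_q(d)$ is the maximum of $\langle a,d-q\rangle$ over the $2^k$ vectors $a\in\prod_i\{b_i,-h_i\}$. Hence

$$2^k+1-\sum_a(2^k+2)^{\langle a,d\rangle}(2^k+2)^{-\langle a,q\rangle-t}$$

is positive if $f_q(d)\le t$ and negative otherwise. So the sign-rank is at most $2^k+1$ for every $D$.

On the other hand, Theorem 3 with $\ln D=\Theta(\sqrt k)$ gives sign-rank $2^{\Omega(\sqrt k)}$. In particular, no linearization has dimension polynomial in $k$ and $\ln D$. We leave open the range in which $k$ lies between $\ln D$ and $\ln^2D$.

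Both theorems use the following factorization.

**Lemma 5.** *For every finite $U\subset[0,1]\cap\mathbb Q$, there is a finite expansion*

$$\big((u-v)^+\big)^p=\sum_m\gamma_m\,g_m(u)\,g'_m(v)\qquad(u,v\in U)$$

*with $g_m,g_m':U\to[-1,1]\cap\mathbb Q$, rational $\gamma_m\ge0$, and $\sum_m\gamma_m\le2^{p-1}$.*

*Proof.* If $u_0<\dots<u_n$ are the points of $U$, then

$$(u-v)^+=\sum_{i=1}^n(u_i-u_{i-1})\mathbf 1\{u\ge u_i\}\mathbf 1\{v<u_i\}.$$

Multiply by the binomial expansion of $(u-v)^{p-1}$. $\square$

We also use the Johnson–Lindenstrauss lemma [14], in its form for inner products [1]. Given $n$ vectors of norm at most $1$ and $0<\varepsilon<1$, some linear map into dimension $O(\varepsilon^{-2}\ln(2n))$ changes each inner product by at most $\varepsilon$.

*Proof of Theorem 2.* If $L^2>D$, then $T=D$ and the indicator features suffice. Otherwise, split $\{0,\dots,D\}$ into consecutive blocks of length $\Lambda=\lfloor(D/L^2)^{1/(2p+1)}\rfloor$, the last possibly shorter. There are $O(T)$ blocks, and $L^2\Lambda^{2p}\le T$.

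Let $\kappa_i=b_i-(-1)^ph_i$, so $|\kappa_i|\le 2L$. The $i$-th term of (1) equals $h_i(q_i-d_i)^p+\kappa_i((d_i-q_i)^+)^p$. Define

$$\rho(d,q)=\sum_{i=1}^k\kappa_i\,\mathbf 1\{d_i,q_i\text{ lie in the same block}\}\big((d_i-q_i)^+\big)^p.$$

For each $q$, the function $f_q(d)-\rho(d,q)$ is a sum of functions of single coordinates $d_i$, each a polynomial of degree at most $p$ on every block. So the matrix $f-\rho$ has rank $O_p(kT)$.

Apply Lemma 5 to the positions inside a block, divided by $\Lambda$, and use separate coordinates for different blocks and items. This gives $\rho(d,q)=W\langle u_d,v_q\rangle$, with vectors of norm at most $1$ and $W=2^pkL\Lambda^p$. Compress these $2(D+1)^k$ vectors with $\varepsilon=1/(4W)$. We obtain a matrix $\tilde f$ with $|\tilde f-f|\le1/4$ and rank

$$O_p\big(kT+W^2k\ln(2D)\big)=O_p\big(k^3T\ln(2D)\big).$$

As $f$ is integer-valued, $t+\frac12-\tilde f_q(d)$ has the required signs. $\square$

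Since the upper bound approximates $f$ itself and the lower bound uses one target, both also hold when the target is attached to the demand vector, as in the definition of pseudo-dimension.

## 3 Simulating equality tests

To prove Theorem 3, we need a hard matrix and a way to realize it by costs. The following theorem, proved in Section 5, supplies the matrix.

**Theorem 6.** *For every $\delta\in(0,1)$ and every sufficiently large integer $M$, there are $m=O_\delta(\ln M)$ integers $w_1,\dots,w_m\in[-M,M]$ with the following property. Let $N=M^2$. The matrix indexed by $x,y\in\{0,\dots,N-1\}^m$, whose entry is $+1$ exactly when*

$$\sum_{i=1}^m w_i\mathbf 1\{x_i=y_i\}>0,$$

*has sign-rank at least $N^{1-\delta}$.*

Fix a non-degenerate pair $(b,h)$ and write the cost of one item as

$$\psi(x)=b(x^+)^p+h((-x)^+)^p=h(-x)^p+\kappa(x^+)^p,\qquad \kappa=b-(-1)^ph\ne0.$$

**Lemma 7.** *There is an integer $C\ge1$, depending only on $p,b,h$, such that for every integer $B\ge2$ there are constants $A_B,c_B>0$ with the following property. For every $n\ge1$ and either choice of sign, there are at most $A_Bn$ pairs of maps*

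$$\alpha_j,\beta_j:\{0,\dots,B^n-1\}\to\mathbb Z\cap[0,A_B(CB)^n]$$

*such that, for all $x,y$,*

$$\sum_j\psi\big(\alpha_j(x)-\beta_j(y)\big)=\mathrm{const}\pm c_B\mathbf 1\{x=y\}.$$

It matters that $C$ is independent of $B$. For large $B$, the quantities used are then barely larger than the alphabet.

*Proof.* All measures below are signed measures on finitely many rational points of $[0,1]$, with rational masses. For $X\in\mathbb Z$, put

$$[\mu,\nu]_X=\sum_{u,v}\mu(u)\nu(v)\,\psi(X+u-v).$$

If $X\ne0$, then $\psi(X+u-v)$ is a polynomial of degree $p$ on $[0,1]^2$. In that case $[\mu,\nu]_X$ depends only on the moments of $\mu$ and $\nu$ of orders $0,\dots,p$.

Let $a,a'\in\{0,\dots,B-1\}$ denote digits. Call a function of $(X,a,a')$ *admissible* if it is a nonnegative rational combination of functions

$$\psi\big(X+\alpha(a)-\beta(a')\big),$$

where $\alpha,\beta$ take values in $[0,1]\cap\mathbb Q$. Suppose $(\mu_a)$ and $(\nu_a)$ are families of nonnegative measures, each with total mass independent of $a$. Then $[\mu_a,\nu_{a'}]_X$ is admissible: draw all values $\alpha(a),\beta(a')$ independently from the normalized measures and take the expectation.

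*Step 1: an equality test with an unwanted term.* From now on, $\mu$ is the counting measure on $\Omega=\{i/(p+1):0\le i\le p+1\}$, and $g(X)=[\mu,\mu]_X$. Let

$$\sigma=2^{-(p+1)}\sum_{i=0}^{p+1}(-1)^{p+1-i}\binom{p+1}{i}\delta_{i/(p+1)},\qquad\sigma'=\delta_{p/(p+1)}-\delta_0.$$

Both have total mass zero and are bounded in absolute value by $\mu$. Moreover, $\sigma$ annihilates polynomials of degree at most $p$. Therefore

$$[\sigma,\sigma']_X=c\,\mathbf 1\{X=0\},\qquad c=\frac{\kappa}{2^{p+1}(p+1)^p}\ne0.$$

Indeed, at $X=0$ only the term $\kappa((u-v)^+)^p$ with $u=1$ and $v=p/(p+1)$ survives. Hence, for any maps $\phi,\phi'$ from digits to $[-1,1]\cap\mathbb Q$, the function

$$\frac12\sum_{\epsilon=\pm1}\big[\mu+\epsilon\phi(a)\sigma,\ \mu+\epsilon\phi'(a')\sigma'\big]_X=g(X)+c\,\phi(a)\phi'(a')\mathbf 1\{X=0\} \tag{3}$$

is admissible. It remains to cancel $g$.

*Step 2: removing one digit.* Let $\rho_a$ be the image of $\mu$ under $u\mapsto(a+u)/B$. Then

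$$[\rho_a,\rho_{a'}]_X=B^{-p}g(BX+a-a').$$

Integrating the Lagrange basis polynomials of $\Omega$ against $\rho_a$ gives a measure $\pi_a$ on $\Omega$ with the same moments up to order $p$. We have $|\pi_a|\le c_1\mu$ for an integer $c_1$ depending only on $p$.

Put $\xi_a=c_1\mu-\pi_a\ge0$ and $\zeta_a=\rho_a+\xi_a$. Then $\zeta_a$ has the same moments as $c_1\mu$ up to order $p$, so

$$[\zeta_a,\zeta_{a'}]_X=c_1^2g(X)+V(a,a')\mathbf 1\{X=0\},$$

where

$$V(a,a')=\kappa\sum_{u,v}\big(\zeta_a(u)\zeta_{a'}(v)-c_1^2\mu(u)\mu(v)\big)\big((u-v)^+\big)^p.$$

Expanding $[\zeta_a,\zeta_{a'}]_X-[\rho_a,\rho_{a'}]_X$ gives three admissible terms. Thus

$$c_1^2g(X)+V(a,a')\mathbf 1\{X=0\}-B^{-p}g(BX+a-a') \tag{4}$$

is admissible.

Both $\zeta_a$ and $c_1\mu$ are nonnegative and have mass $c_1(p+2)$. By Lemma 5, we can therefore write $-V/c=\sum_m\gamma_m\phi_m(a)\phi_m'(a')$, with $\phi_m,\phi'_m$ as in (3), rational $\gamma_m\ge0$, and

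$$\sum_m\gamma_m\le 2^p|\kappa|\,c_1^2(p+2)^2/|c|.$$

This bound is independent of $B$. Adding the corresponding multiples of (3) to (4) cancels $V$. We may also add any nonnegative rational multiple of $g(X)$. So for an integer $C$ independent of $B$, the function

$$H(X,a,a')=(CB)^pg(X)-g(BX+a-a')$$

is admissible.

*Step 3: removing all digits.* Let $X_l=\lfloor x/B^l\rfloor-\lfloor y/B^l\rfloor$. Let $a_l,a'_l$ be the $l$-th least significant digits of $x,y$ in base $B$. Then $X_{l-1}=BX_l+a_l-a_l'$ and $X_n=0$. By telescoping,

$$\Big(g(x-y)\pm|c|\mathbf 1\{x=y\}\Big)+\sum_{l=1}^n(CB)^{(l-1)p}H(X_l,a_l,a_l')=(CB)^{np}g(0)\pm|c|\mathbf 1\{x=y\}.$$

Expand the first bracket using (3) with constant $\phi,\phi'$, and expand $H$ using admissibility. Move the factor $(CB)^{(l-1)p}$ inside $\psi$ by homogeneity. The argument of each $\psi$ is now a function of $x$ minus a function of $y$, both with values in $[0,(CB)^n]$.

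The rational coefficients and offsets come from a finite list independent of $n$. Let $\Delta$ be a common denominator, for both signs, and multiply the identity by $\Delta^{p+1}$. The factor $\Delta^p$ moves inside $\psi$ and makes the maps integer-valued. The remaining factor makes the coefficients integers, which we realize by repeating terms. The lemma follows with $c_B=\Delta^{p+1}|c|$. $\square$

*Proof of Theorem 3.* It suffices to prove the bound $T^{1-3\eta}$ for $0<\eta<1/3$. Choose a perfect square $B\ge4$ with $B^\eta\ge C$. Let $N=B^n$ be the largest power of $B$ not exceeding $T^{1-\eta}$, and let $M=\sqrt N$. Take the weights of Theorem 6 with $\delta=\eta$.

Write $|w_i|=w'+Lw''$ with $0\le w'<L$. By the Hilbert–Waring theorem [13], every positive integer is a sum of $O_p(1)$ $p$-th powers of positive integers. Decompose $w''$ in this way. For each power $a^p$ in the decomposition, take one copy of the items of Lemma 7 for the pair $(x_i,y_i)$, with the sign of $w_i$. Multiply its quantities by $a$ and its costs by $L$. If $w'>0$, take one further copy, with costs multiplied by $w'$.

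This uses $O(mn)=O(\ln^2D)$ items. All remaining items get demand and supply zero. We obtain vectors $d(x),q(y)$ and a constant $t$ such that

$$f_{q(y)}(d(x))=t+c_B\sum_iw_i\mathbf 1\{x_i=y_i\}.$$

The constant $t$ is an integer, since it is the cost when $x_i\ne y_i$ for all $i$.

By (2), $D/T\ge1$ and $(D/T)^p\ge\sqrt T/L\ge M/L$. So for large $D$, every quantity is at most

$$\max\{1,(M/L)^{1/p}\}\,A_BN^{1+\eta}\le\frac DT\,A_BT^{1-\eta^2}\le D.$$

The columns with target $t$ thus realize the negative of the matrix in Theorem 6. Their sign-rank is at least $N^{1-\eta}\ge(T^{1-\eta}/B)^{1-\eta}\ge T^{1-3\eta}$ for large $D$. $\square$

## 4 Moments near a change of sign

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

A function with bounded derivative that changes sign between $-1/M$ and $1/M$ is $O(1/M)$ at zero. We need a version of this fact for random variables, where only the moments are known to be smooth.

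**Lemma 8.** *For every $\delta\in(0,1)$ there is an integer $K_0$ such that the following holds for all integers $M\ge K_0$. Let $X_t$, for integers $|t|<M$, be bounded random variables with $tX_t>0$ whenever $t\ne0$. Suppose that for $1\le j\le K_0$ there are polynomials $\varphi_j$ with $\|\varphi_j\|\le2$ and*

$$\big|\mathbb E X_t^j-\varphi_j(t/M)\big|\le M^{-K_0}\qquad\text{for all }|t|<M.$$

*Then $\mathbb EX_0^4\le M^{-4+\delta}$.*

On a logarithmic scale, each moment becomes a piecewise linear function, and the change of sign fixes the parity of its slopes. The next lemma shows that this forces decay. Here, piecewise linear means having finitely many pieces on each compact subinterval.

**Lemma 9.** *Let $0\le\gamma<1$. There are no functions $F_4,F_5,\ldots:(-1,0)\to\mathbb R$ such that*

1. *$F_j$ is convex and piecewise linear, and its slopes are nonnegative integers congruent to $j$ modulo $2$;*
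2. *$2F_j\le F_{j-1}+F_{j+1}$ for $j\ge5$;*
3. *$-\gamma j\le F_j\le0$.*

*Proof.* Suppose they exist. Define $F(x,y)$ for real $x\ge4$ by interpolating $F(j,y)=F_j(y)$ linearly in $x$. Then $F$ is continuous and convex in each variable separately.

By properties 2 and 3, the limit $F_\infty=\lim_jF_j/j$ exists. It is convex and nondecreasing, with values in $[-\gamma,0]$. The convergence is locally uniform because the functions are convex. The total increase of $F_\infty$ is less than $1$, so it has a derivative $\omega\in[0,1)$ at some point $y_0$. Let $\ell$ be its tangent there, and set $\varepsilon=(1-\omega)/27$.

Choose $I=[y_0-\rho,y_0+\rho]\subset(-1,0)$ so that $|F_\infty-\ell|\le\varepsilon\rho$ on $I$. Then choose $J\ge4$ so that $|F(x,y)/x-F_\infty(y)|\le\varepsilon\rho$ for $x\ge J$ and $y\in I$. On $[J,3J]\times I$, define

$$H(x,y)=F(x,y)-x\ell(y),\qquad W(x,y)=13\varepsilon\rho J\left(\frac{(x-2J)^2}{J^2}+\frac{(y-y_0)^2}{\rho^2}\right).$$

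We have $|H|\le6\varepsilon\rho J$. So $H-W$ is at least $-6\varepsilon\rho J$ at the center and at most $-7\varepsilon\rho J$ on the boundary. It therefore attains its maximum at an interior point $(x^*,y^*)$.

On each of the two axis-parallel lines through this point, $H$ is convex, piecewise linear, and touched from above by a smooth function. Hence it has no corner there: it is locally linear, with the slope that $W$ has at the point. For small $u,v$, maximality now gives

$$\begin{aligned}
&H(x^*+u,y^*+v)-H(x^*+u,y^*)-H(x^*,y^*+v)+H(x^*,y^*)\\
&\qquad\le13\varepsilon\left(\rho u^2/J+Jv^2/\rho\right).
\end{aligned}\tag{5}$$

Let $G_-(y)$ and $G_+(y)$ be the left and right derivatives of $F(\cdot,y)$ at $x^*$. Each has the form $F_{j+1}-F_j$, so their right slopes $s_-,s_+$ at $y^*$ are odd integers. Convexity in $x$ gives $G_-\le G_+$, and equality holds at $y^*$ because there is no corner. Thus $s_-\le s_+$.

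Take $v>0$ small and $u=\pm Jv/\rho$. Then (5) reads $uv(s_\pm-\omega)\le26\varepsilon|u|v$. Consequently,

$$-1<\omega-26\varepsilon\le s_-\le s_+\le\omega+26\varepsilon<1,$$

which is impossible for odd integers. $\square$

*Proof of Lemma 8.* Otherwise there is a sequence of counterexamples with $K_0\to\infty$ and $M\ge K_0$. Write $\varphi_j(\tau)=\sum_{n\ge0}c_{j,n}\tau^n$. Along a diagonal subsequence, all the limits

$$a_{j,n}=\lim\log_M|c_{j,n}|\in[-\infty,0]$$

exist. For $y\in(-1,0)$, put $F_j(y)=\sup_n(a_{j,n}+ny)\le0$. Either $F_j\equiv-\infty$, or $F_j$ is locally the maximum of finitely many affine functions.

Fix $y$ and let $t=\lceil M^{1+y}\rceil$, so that $t/M=M^{y+o(1)}$. For any $n_0$, the terms of degree greater than $n_0$ contribute at most $2(t/M)^{n_0}$ to $|\varphi_j(\pm t/M)|$. Letting $n_0$ be arbitrarily large gives

$$\limsup\log_M\mathbb EX_t^j\le F_j(y). \tag{6}$$

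If $F_j$ is finite and $y$ is not one of its corners, a unique $n$ attains the supremum, and it is the slope of $F_j$ at $y$. In that case,

$$\mathbb EX_{\pm t}^j=(1+o(1))\,c_{j,n}(\pm t/M)^n,\qquad\lim\log_M\mathbb EX_t^j=F_j(y). \tag{7}$$

We check the three properties of Lemma 9.

Since $\mathbb EX_0^4>M^{-4+\delta}$, we have $F_4\ge a_{4,0}\ge-4+\delta$. For $j\ge4$, Jensen's inequality gives $\mathbb EX_t^j\ge(\mathbb EX_t^4)^{j/4}$. By (6) and (7), $F_j\ge-(1-\delta/4)j$ away from the corners of $F_4$. So $F_j$ is finite, and by continuity the bound holds everywhere. This is property 3, with $\gamma=1-\delta/4$.

The moment $\mathbb EX_t^j$ is positive, and $\mathbb EX_{-t}^j$ has sign $(-1)^j$. So (7) forces $n\equiv j\pmod2$, which is property 1.

Finally, $(\mathbb EX_t^j)^2\le\mathbb EX_t^{j-1}\,\mathbb EX_t^{j+1}$ by Cauchy–Schwarz. With (7) and continuity, this gives property 2. We have contradicted Lemma 9. $\square$

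## 5 Thresholds of equalities

We now prove Theorem 6. A representation in dimension $R$ can be normalized so that its entries have mean square $1/R$. Almost all entries belong to pairs $(x,y)$ for which no equality holds, and these lie exactly at the threshold. We use Lemma 8 to show that their mean square is at most about $M^{-2}$.

### 5.1 Normalization

**Theorem 10** (Forster [9]). *Let $u_1,\dots,u_n\in\mathbb R^R$, where $n\ge R$ and any $R$ of the vectors are linearly independent. There is an invertible matrix $A$ such that the unit vectors $\bar u_i=Au_i/\|Au_i\|_2$ satisfy $\frac1n\sum_i\bar u_i\bar u_i^{\top}=\frac1RI$.*

The *pattern* of a pair $x,y\in\{0,\dots,N-1\}^m$ is the vector $(\mathbf 1\{x_i=y_i\})_{i\le m}$.

**Lemma 11.** *Let $G(x,y)=\langle u_x,v_y\rangle$ with unit vectors $u_x,v_y$. Let $P_j(z)$ be the average of $G^j$ over all pairs with pattern $z$. For every $j\ge1$, $P_j$ is a multilinear polynomial with $\|P_j\|\le\left(\frac{N+1}{N-1}\right)^m$.*

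*Proof.* Take a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{N-1}$ for the uniform measure on the alphabet. Average $\chi_a(x_i)\chi_{a'}(y_i)$ over the pairs with $\mathbf 1\{x_i=y_i\}=z_i$. The result is $0$ if $a\ne a'$, is $1$ if $a=a'=0$, and is $(Nz_i-1)/(N-1)$ otherwise.

Expand $x\mapsto u_x^{\otimes j}$ and $y\mapsto v_y^{\otimes j}$ in the product basis, with vector coefficients $U_a,V_a$. Then

$$P_j(z)=\sum_{a\in\{0,\dots,N-1\}^m}\langle U_a,V_a\rangle\prod_{i:\,a_i\ne0}\frac{Nz_i-1}{N-1}.$$

By Parseval's identity and Cauchy–Schwarz, $\sum_a|\langle U_a,V_a\rangle|\le1$. $\square$

### 5.2 Choice of weights

Given $\delta$, take $K_0$ from Lemma 8. Fix an integer $K\ge\max\{K_0+1,4\}$ with $64eK^2<2^{\delta K}$. From now on, $M$ is sufficiently large in terms of $K$ and $\delta$. Set

$$\theta=2^{-K^2},\qquad r=\left\lceil\frac{\log_2M}{K}\right\rceil,\qquad s=\frac{32K^2r}{\theta},\qquad s'=\frac s\theta.$$

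Then $m=s+s'=O_\delta(\ln M)$, and $\theta M^{-K}\le\theta^r\le M^{-K}$.

Choose $w_1,\dots,w_s\in\{0,\dots,M-1\}$ such that

$$\sum_{i=1}^s\cos(2\pi aw_i/M)\le s/2\qquad\text{for }a=1,\dots,M-1. \tag{8}$$

For independent uniform weights, each cosine has mean zero. By Hoeffding's inequality, (8) fails with probability at most $Me^{-s/8}<1$, so such weights exist. Let the other $s'$ weights equal $-M$.

Write patterns as $(z,z')\in\{0,1\}^s\times\{0,1\}^{s'}$, and put $Z=\sum_{i\le s}w_iz_i$. The weighted sum in Theorem 6 is the *score* $Z-M\sum_iz_i'$.

Let $\mathbb E_\theta$ denote expectation over independent Bernoulli$(\theta)$ variables $z_1,\dots,z_s$. For an integer $|t|<M$, we define a distribution on patterns with score $t$. First draw $z$ from the Bernoulli distribution conditioned on $Z\equiv t\pmod M$. Then $Y=(Z-t)/M$ lies in $\{0,\dots,s\}$. Draw $z'$ uniformly among the vectors with exactly $Y$ ones. We write $\mathbb E_t$ for the resulting expectation.

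**Lemma 12.** *These distributions are well defined and have the following properties.*

1. *For every polynomial $g(z)$ of degree at most $2r$, we have $|\mathbb E_tg-\mathbb E_\theta g|\le4M^{1-4K}\|g\|$.*
2. *Every multilinear monomial in $(z,z')$ of degree at least $r$ has expectation at most $2M^{-K}$ under $\mathbb E_t$.*

*Proof.* Let $z^S=\prod_{i\in S}z_i$ with $|S|\le2r\le s/8$, and let $\zeta=e^{2\pi\sqrt{-1}/M}$. Then

$$M\,\mathbb E_\theta\big[z^S\mathbf 1\{Z\equiv t\}\big]=\theta^{|S|}\sum_{a=0}^{M-1}\zeta^{-at}\prod_{i\in S}\zeta^{aw_i}\prod_{i\notin S}\big(1-\theta+\theta\zeta^{aw_i}\big).$$

Since $\theta\le1/2$, we have $|1-\theta+\theta\zeta^{aw_i}|^2\le\exp\big(-\theta(1-\cos(2\pi aw_i/M))\big)$. By (8), every summand with $a\ne0$ has modulus at most

$$\exp\left(-\tfrac\theta2\left(\tfrac s2-2|S|\right)\right)\le e^{-\theta s/8}\le M^{-4K}.$$

The sum is therefore within $M^{1-4K}$ of $1$. The case $S=\emptyset$ shows that the conditioning event has positive probability. Dividing by that case gives

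$$\big|\mathbb E_tz^S-\theta^{|S|}\big|\le4M^{1-4K}\theta^{|S|},$$

which proves property 1.

For property 2, it suffices to consider monomials $z^S(z')^{S'}$ of degree exactly $r$. We have

$$\mathbb E_t\big[(z')^{S'}\mid z\big]=\prod_{i=0}^{|S'|-1}\frac{Y-i}{s'-i}\le\theta^{|S'|}. \tag{9}$$

So the expectation of the monomial is at most $2\theta^r\le2M^{-K}$. $\square$

### 5.3 Proof of Theorem 6

Let $R$ be the sign-rank, and take a representation in $\mathbb R^R$. The signs are strict, so we may perturb the row vectors into general position. Apply the matrix $A$ of Theorem 10 to the row vectors and $(A^{-1})^\top$ to the column vectors, and normalize all vectors.

The resulting matrix $G(x,y)=\langle u_x,v_y\rangle$ has the correct signs. It satisfies $|G|\le1$, and the average of $G^2$ is $1/R$. A uniform pair has a nonzero pattern with probability at most $m/N$. Hence

$$\frac1R\le P_2(0)+\frac mN. \tag{10}$$

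By Lemma 11, $\|P_j\|\le2$ for every $j$.

*Step 1: the moments are smooth in the score.* Draw a pattern with score $t$ from the distribution of Section 5.2, and then a uniform pair $(x,y)$ with that pattern. Let $X_t=G(x,y)$. Then $tX_t>0$ for $t\ne0$, and $\mathbb EX_t^j=\mathbb E_tP_j$.

Let $P_j^{\le r}$ be the part of $P_j$ of degree at most $r$. Define $\tilde P_j(z,\tau)$ by replacing each factor $(z')^{S'}$ in $P_j^{\le r}$ by

$$\prod_{i=0}^{|S'|-1}\frac{Z/M-\tau-i}{s'-i}.$$

Each factor of this product is affine in $(z,\tau)$, with norm at most $(s+1+r)/(s'-r)\le1$. So $\tilde P_j$ has degree at most $r$ and norm at most $2$. By construction and by (9),

$$\tilde P_j(0,0)=P_j(0),\qquad\mathbb E_t\big[P_j^{\le r}\mid z\big]=\tilde P_j(z,t/M). \tag{11}$$

Put $\varphi_j(\tau)=\mathbb E_\theta\tilde P_j(z,\tau)$, so that $\|\varphi_j\|\le2$. The two parts of Lemma 12 give

$$\big|\mathbb EX_t^j-\varphi_j(t/M)\big|\le4M^{-K}+8M^{1-4K}\le M^{-K_0}.$$

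By Jensen's inequality and Lemma 8,

$$\mathbb E_0P_2^2\le\mathbb E_0P_4=\mathbb EX_0^4\le M^{-4+\delta}. \tag{12}$$

*Step 2: from score zero to pattern zero.* Define

$$\Psi(z)=\sum_{|S|\le r}\ \prod_{i\in S}\frac{\theta-z_i}{1-\theta}.$$

Products of the functions $(z_i-\theta)/\sqrt{\theta(1-\theta)}$ form an orthonormal basis under $\mathbb E_\theta$. Checking on this basis shows that $\mathbb E_\theta[g\Psi]=g(0)$ for every polynomial $g$ of degree at most $r$.

Using $\sum_{a\le r}x^a/a!\le(ex/r)^r$ for $x\ge r$, we get

$$\mathbb E_\theta\Psi^2=\sum_{|S|\le r}\left(\frac{\theta}{1-\theta}\right)^{|S|}\le(64eK^2)^r,\qquad\|\Psi\|\le\sum_{|S|\le r}2^{|S|}\le\left(\frac{64eK^2}{\theta}\right)^r.$$

By the choice of $K$, $(64eK^2)^r=o(M^\delta)$. Hence $\|\Psi\|\le M^{K+1}$, and Lemma 12 gives

$$\mathbb E_0\Psi^2\le o(M^\delta)+4M^{3-2K}\le M^\delta. \tag{13}$$

Every monomial of degree greater than $r$ has $L^2$-norm at most $\sqrt2M^{-K/2}$ under $\mathbb E_0$. So (12) and the triangle inequality give

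$$\Big(\mathbb E_0\big(P_2^{\le r}\big)^2\Big)^{1/2}\le M^{-2+\delta/2}+3M^{-K/2}. \tag{14}$$

Combining Lemma 12, (11), Cauchy–Schwarz, (13) and (14), we obtain

$$\begin{aligned}
P_2(0)=\mathbb E_\theta\big[\tilde P_2(z,0)\Psi(z)\big]
&\le\mathbb E_0\big[\tilde P_2(z,0)\Psi(z)\big]+8M^{2-3K}\\
&=\mathbb E_0\big[P_2^{\le r}\,\Psi\big]+8M^{2-3K}\\
&\le\big(M^{-2+\delta/2}+3M^{-K/2}\big)M^{\delta/2}+8M^{2-3K}\\
&\le2M^{-2+\delta}.
\end{aligned}$$

Since $N=M^2$ and $m=O_\delta(\ln M)$, inequality (10) yields $1/R\le3M^{-2+\delta}$. Thus $R\ge N^{1-\delta}$ for large $M$. This proves Theorem 6, and with it Theorem 3. $\square$
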